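# Eigenvalues tell when quantifier-free invariants are complete for an integer linear loop.

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies non-reachability certificates for an integer linear loop with one initial state and a semialgebraic target. A certificate is a quantifier-free polynomial invariant whose proof obligations are read over $\mathbb{Z}$ rather than $\mathbb{R}$. If the matrix has determinant $\pm1$, every unreachable target defined by equations has a certificate. This covers all negative instances of the reversible Skolem Problem. If the matrix is also diagonalizable, every unreachable semialgebraic target has one. These certificates are built from left-eigenvectors, and are explicit up to one ineffective constant. We then characterize, by their eigenvalues, the loops for which every unreachable target has a certificate. Finally, for targets known to be unreachable, the existence of a certificate is decidable when the determinant is $\pm1$, and $\Sigma^0_2$-complete in general.

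## 1 Introduction

A deductive verifier proves a loop safe from an invariant: an assertion that holds initially, is preserved by the loop body and rules out the bad states. With quantifiers, integer arithmetic describes the reachable states exactly, so such an assertion exists whenever the loop is safe. Invariant generators, however, produce quantifier-free formulas, typically Boolean combinations of polynomial inequalities. Two questions come before any choice of algorithm:

1. for which loops can every true safety property be proved by such a formula?
2. given a true property, can one decide whether it has such a proof?

We answer both for loops that start from $X\in\mathbb{Z}^d$ and repeatedly apply an integer matrix $A$.

**From the Orbit Problem to the Skolem Problem.**

Kannan and Lipton [7] showed how to decide whether the orbit $(A^nX)$ reaches a given point. Fijalkow et al. [6] determined when a negative answer is witnessed by a semialgebraic invariant. De Oliveira, Prevosto, Habermehl and Bensalem [3], whose paper is our starting point, expressed these certificates by left-eigenvectors and observed that they always exist for integer matrices. For integer matrices and a point target, even Presburger invariants suffice [9].

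Hyperplane and half-space targets give the Skolem and Positivity Problems. To our knowledge, their decidability is open even in the *reversible* case $\det A=\pm1$. In that case procedures are known up to order 7 for the first [10], and up to order 17 for the second if $A$ is diagonalizable [8].

Almagor et al. [1] decide whether a semialgebraic target is excluded by a semialgebraic invariant of the *real* dynamics. Such invariants are weak: they never exclude a hyperplane that the orbit crosses along every arithmetic progression. But an invariant of an integer program only has to be correct on integer states. This changes the picture, as Table 1 summarizes with the terms of Definition 2.

| Hypotheses on the loop | **Hypothesis 1:** non-oscillating | **Hypothesis 2:** oscillating, simple, unit phases | **Hypothesis 3:** all other loops |
|---|---|---|---|
| [3], point targets | A certificate exists | A certificate exists | A certificate exists |
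| [1], semialgebraic targets, over $\mathbb{R}$ | Existence is decidable | Existence is decidable | Existence is decidable |
| Contributions: semialgebraic targets, over $\mathbb{Z}$ | A certificate exists | A certificate exists | Some target has no certificate |

■ **Table 1** Certificates for unreachable targets of integer linear loops.

More precisely, we prove the following.

- If $\det A=\pm1$, every unreachable target defined by equations has a certificate, in any dimension. If $A$ is also diagonalizable, so does every unreachable semialgebraic target (Theorem 2).
- The loops for which every unreachable target has a certificate are exactly those of Hypotheses 1 and 2. Allowing congruences in invariants does not enlarge this class (Theorem 3).
- For a target known to be unreachable, the existence of a certificate is decidable if $\det A=\pm1$ (Theorems 1 and 2). In general it is $\Sigma_2^0$-complete, already for one fixed loop and hyperplane targets (Theorem 4). The undecidability results of [5] and [13] for invariants use several matrices or guards.

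These results do not decide the Skolem Problem. That a certificate set contains no integer point of the target is a Diophantine statement, and our proof of it is ineffective.

The certificate sets below are variants of the trajectory cones of [1], and the covering argument of Property 3 adapts one from there. Ouaknine and Worrell [14] used Evertse's inequality [4] to find the eventual sign of a recurrence along its orbit. We apply it to all the integer points of a cone around the orbit. Describing recurrences by norm equations goes back to work on Hilbert's tenth problem [12, 15], where it captures certain orbits of small order exactly.

## 2 Setting

A subset of $\mathbb{R}^d$ is *semialgebraic* if it is defined by a Boolean combination of sign conditions on integer polynomials. By quantifier elimination, real quantifiers and real algebraic constants may be used freely in such definitions.

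The *phase* of $z\in\mathbb{C}^*$ is $\mathrm{ph}(z)=z/|z|$. Products, powers and phases of vectors are taken coordinatewise. For $z\in(\mathbb{C}^*)^s$ and $a\in\mathbb{Z}^s$, we write $z^a=\prod_i z_i^{a_i}$.

A *loop* is a pair $(A,X)\in\mathcal{M}_d(\mathbb{Z})\times\mathbb{Z}^d$, and a *target* is a semialgebraic set $Y\subseteq\mathbb{R}^d$. The instance $\mathcal{O}(A,X,Y)$ is *negative* if $A^nX\notin Y$ for all $n\in\mathbb{N}$.

▶ **Definition 1.** A *certificate* of $\mathcal{O}(A,X,Y)$ is a pair $(N,P)$, with $N\in\mathbb{N}$ and $P$ semialgebraic, such that:

- $A^nX\notin Y$ for $n<N$, and $A^NX\in P$;
- $Ax\in P$ for every $x\in P\cap\mathbb{Z}^d$;
- $P\cap Y\cap\mathbb{Z}^d=\emptyset$.

It is a *real certificate* if the last two conditions hold with $\mathbb{R}^d$ in place of $\mathbb{Z}^d$. In a *certificate modulo $M$*, the set $P\subseteq\mathbb{Z}^d$ is only required to agree with some semialgebraic set on each residue class modulo $M$. A loop is *complete* if all its negative instances have a certificate.

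**Remark.** The index $N$ and the certificate set $P$ are those of [3]. We require inductiveness explicitly, since otherwise the complement of $Y$ would do. Adding the first $N$ states to $P$ gives an ordinary inductive invariant.

Let $\mu\in\mathbb{Z}[t]$ be the monic polynomial of least degree with $\mu(A)X=0$. The *eigenvalues of the loop* are the distinct nonzero roots $\lambda_1,\dots,\lambda_s$ of $\mu$. We assume $s\geqslant1$, as otherwise the orbit is finite and is its own certificate set. A *unit* is an algebraic integer whose inverse is also an algebraic integer.

▶ **Definition 2.** A loop

- is *non-oscillating* if every $\lambda_i/\bar\lambda_i$ is a root of unity;
- is *simple* if every $\lambda_i$ is a simple root of $\mu$;
- has *unit phases* if every $\lambda_i/\bar\lambda_i$ has a positive power in the group generated by those $\lambda_j$ that are units;
- is *tame* if it is non-oscillating, or if it has unit phases and either is simple or has a unit as a multiple root of $\mu$.

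If $\det A=\pm1$, all eigenvalues are units, so the loop has unit phases and is tame.

**Example.** Let $A$ be the companion matrix of $t^5+t^4-1$. This polynomial is irreducible with Galois group $S_5$, and its dominant roots are a complex pair. No quotient of distinct roots is a root of unity, since otherwise all roots would have the same modulus. Hence, for nonzero $c,X\in\mathbb{Z}^5$, the sequence $\langle c,A^nX\rangle$ takes both signs along every arithmetic progression. It has finitely many zeros by the Skolem–Mahler–Lech theorem. Starting after the last zero makes the hyperplane $Y=c^\perp$ unreachable.

This instance has no real certificate. Indeed $P$ has finitely many connected components, and $A$ maps each of them into a component. Some component therefore contains the orbit along an arithmetic progression, and so meets $Y$. Theorem 2 will nevertheless give a certificate.

**Results from number theory.** Besides Dirichlet's unit theorem, we use the following facts.

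- *Kronecker.* A nonzero algebraic integer with all conjugates of modulus at most 1 is a root of unity.
- *Density.* Let $\omega$ have coordinates of modulus 1. The limit points of $(\omega^n)_{n\in\mathbb{N}}$ are the vectors $w$ with coordinates of modulus 1 such that $w^a=1$ whenever $\omega^a=1$.
- *Masser* [11]. A basis of the multiplicative relations among given algebraic numbers is computable. In particular, the conditions of Definition 2 are decidable.
- *Baker* [2]. If $\omega$ is algebraic, of modulus 1 and not a root of unity, there is $C\in\mathbb{N}$ with $|\omega^n-1|\geqslant n^{-C}$ for all $n\geqslant2$.

Let $L\subseteq\mathbb{C}$ be the splitting field of $\mu$, with ring of integers $\mathcal{O}_L$, Galois group $\mathcal{G}$ and norm $\mathrm{Nm}$. Let $\tau\in\mathcal{G}$ be complex conjugation. The next statement is a consequence of the Subspace Theorem. It is Theorem 2 of [4], with $S$ the set of infinite places.

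▶ **Lemma 1 (Evertse).** For $l\geqslant1$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $y_1,\dots,y_l\in\mathcal{O}_L$ have no vanishing nonempty subsum, and put $\|y\|=\max_{j,\sigma}|\sigma y_j|$. For every nonempty $\Sigma\subseteq\mathcal{G}$ with $\tau\Sigma=\Sigma$,

$$\prod_{j}|\mathrm{Nm}\,y_j|\cdot\prod_{\sigma\in\Sigma}|\sigma(y_1+\dots+y_l)|\ \geqslant\ c\,\|y\|^{-\varepsilon}\prod_{\sigma\in\Sigma}\max_j|\sigma y_j|.$$

## 3 Invariants over the integers

### 3.1 Eigenvector coordinates

Let $V=\mathbb{Q}[A]X$. There are unique polynomial vectors $v_i(m)$, of degree less than $d$ and with coefficients in $V\otimes L$, such that $A^nX=\sum_i\lambda_i^nv_i(n)$ for $n\geqslant d$. The group $\mathcal{G}$ permutes the $v_i$ as it permutes the $\lambda_i$. Put $\lambda=(\lambda_1,\dots,\lambda_s)$ and

$$\Phi(z,m)=\sum_i z_i\,v_i(m).$$

Thus $A^nX=\Phi(\lambda^n,n)$ for $n\geqslant d$. For a simple loop, $\Phi$ does not depend on $m$.

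The formula $\varphi_i(p(A)X)=p(\lambda_i)$ defines a left-eigenvector of $A$ on $V\otimes\mathbb{C}$. If $\lambda_i$ is a multiple root of $\mu$, then $\varphi_i'(p(A)X)=\lambda_ip'(\lambda_i)$ defines a generalized one. On $A^nX$ they take the values $\lambda_i^n$ and $n\lambda_i^n$. The sequences $n^j\lambda_i^n$ are linearly independent, so

$$A\Phi(z,m)=\Phi(\lambda z,m+1),\qquad \varphi_i(\Phi(z,m))=z_i,\qquad \varphi_i'(\Phi(z,m))=mz_i. \tag{1}$$

Fix an integer $\Delta\geqslant1$ such that $\Delta(V\cap\mathbb{Z}^d)\subseteq\mathbb{Z}[A]X$ and all $\Delta v_i$ have coefficients in $\mathcal{O}_L^d$. Call $z\in L^s$ *equivariant* if $\sigma z_i=z_j$ whenever $\sigma\in\mathcal{G}$ and $\sigma\lambda_i=\lambda_j$.

▶ **Lemma 2.**

1. If $x=\Phi(z,m)\in\mathbb{Z}^d$, then $z$ is equivariant, and $\Delta z_i$ and $\Delta\varphi'_i(x)$ (when defined) lie in $\mathcal{O}_L$.
2. Let $z\in\mathcal{O}_L^s$ be equivariant, $m\in\mathbb{Z}$ and $n\geqslant d$. If $z\equiv\lambda^n$ and $m\equiv n$ modulo $M\Delta$, then $\Phi(z,m)\in A^nX+M\mathbb{Z}^d$.

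**Proof.** 1. We have $x=p(A)X$ with $\Delta p\in\mathbb{Z}[t]$, and $z_i=p(\lambda_i)$.

2. The vector $\Phi(z,m)-\Phi(\lambda^n,n)$ lies in $M\mathcal{O}_L^d$ and is fixed by $\mathcal{G}$. ◀

Let $\omega=\mathrm{ph}(\lambda)$, and let $q$ be the number of roots of unity in the group generated by the $\omega_i$. Let $G$ be the group of all $z\in(\mathbb{C}^*)^s$ such that, for every $a\in\mathbb{Z}^s$:

- $|z^a|=1$ if $|\lambda^a|=1$;
- $z^a$ is a positive real if $\omega^a$ is a root of unity.

This group is semialgebraic, computable, and contains $\lambda^q$. If $\lambda^a$ is a root of unity, then $z^a=1$ on $G$. If $\lambda_j=\bar\lambda_i$, then $z_j=\bar z_i$ on $G$, so $\Phi$ is real on $G\times\mathbb{R}$.

The group $K=\mathrm{ph}(G)\subseteq G$ is a connected compact torus, because its lattice of relations is saturated. For every positive multiple $h$ of $q$, the set of limit points of $(\omega^{hn})_n$ is $K$.

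**Dominant parts.** Let $F$ be an integer polynomial of degree at most $\delta$. Merging the monomials that agree on $G$, we write

$$F(\Phi(z,m))=\sum_{a\in S}c_a(m)\,z^a\qquad(z\in G).$$

Here the $a\in\mathbb{N}^s$ have total degree at most $\delta$, the $c_a\in L[m]$ are nonzero, and $\lambda^{a-a'}$ is not a root of unity for $a\neq a'$. If $S$ is empty, we call $F$ *null* and put $F^*=0$. Otherwise, let $E$ be the set of $a\in S$ maximizing $|\lambda^a|$, fix $a_0\in E$, and put

$$F^*(w,m)=\sum_{a\in E}c_a(m)\,w^a\qquad(w\in K).$$

For $z\in G$ with phase $w$, and $m\geqslant1$, we have with some constant $c_F$

$$\left|\frac{F(\Phi(z,m))}{|z^{a_0}|}-F^*(w,m)\right|\ \leqslant\ c_F\,m^{\delta d}\sum_{a\in S\setminus E}|z^{a-a_0}|. \tag{2}$$

A *shadow* is a sequence $x_j=\Phi(z_j,m_j)$, with $z_j\in G$ and $m_j\geqslant 1$, such that for some reals $n_j\to\infty$

$$\log|z_{j,i}|=n_j\log|\lambda_i|+O(1)\quad\text{for all } i,\qquad m_j=O(n_j).$$

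Along a shadow the right-hand side of (2) tends to 0. Taking $z_{j,i}=|\lambda_i|^jw_i$ shows in particular that $F^*$ is real on $K\times\mathbb{R}$.

▶ **Property 1.** For every finite list of integer polynomials there are a nonempty open set $U\subseteq K$, a number $m_0$ and a vector of signs such that:

- exactly the null polynomials receive the sign 0;
- along every shadow with $\mathrm{ph}(z_j)\in U$ and $m_j\geqslant m_0$, the polynomials eventually take these signs.

**Proof.** If $F$ is not null, the $w^a$ with $a\in E$ are distinct characters of $K$. So the leading coefficient of $F^*$ in $m$ is a nonzero real analytic function on $K$. As $K$ is connected, there is a nonempty open set $U$ on which each of these coefficients has constant sign and is bounded away from 0. The same then holds for each $F^*$ on $U\times[m_0,\infty)$, for $m_0$ large. We conclude by (2). ◀

### 3.2 Certificate sets of tame loops

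For an integer $k\geqslant1$ and a real $B\geqslant2$, define

$$\mathcal{C}_{k,B}=\{(z,m)\in G\times[B,\infty)\ :\ |z^a|\geqslant m^k\text{ for all }a\in\{-k,\dots,k\}^s\text{ with }|\lambda^a|>1\}$$

and $C_{k,B}=\Phi(\mathcal{C}_{k,B})$. By (1), the constraints compare monomials in the left-eigenvectors.

The set $C_{k,B}$ is semialgebraic, and contains $A^nX$ for all large multiples $n$ of $q$. It is stable under $A^q$ once $|\lambda^a|^q\geqslant(1+q/B)^k$ for the finitely many $a$ concerned, hence for all large $B$.

At real points of this cone, the error in (2) may exceed $F^*$. The key fact is that this does not happen at integer points.

▶ **Property 2.** From a tame loop and $\delta\in\mathbb{N}$ one can compute $k$ with the following property. Let $F$ be a non-null integer polynomial of degree at most $\delta$. For all large $B$, if $(z,m)\in\mathcal{C}_{k,B}$ and $x=\Phi(z,m)\in\mathbb{Z}^d$, then $F(x)$ and $F^*(\mathrm{ph}(z),m)$ are nonzero and have the same sign.

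**Proof.** If no eigenvalue has modulus greater than 1, all are roots of unity and $G$ is trivial. Then $F(x)=F^*(1,m)$ is a nonzero polynomial in $m$, and any $k$ works.

Otherwise, fix an index $*$ with $|\lambda_*|>1$. Put $n=\log|z_*|/\log|\lambda_*|$ and $w=\mathrm{ph}(z)$. In this proof, the constants in $O(\cdot)$ are computable from the loop and $\delta$, and all estimates hold once $B$ is large in terms of $F$ and $k$.

From $|z_*|\geqslant m^k$ we get $\log B\leqslant\log m=O(n/k)$. So any constant depending on $F$ and $k$ can be absorbed into $O(n/k)$.

Let $\alpha_i=\log|\lambda_i|/\log|\lambda_*|$, and choose an integer $R\geqslant2+\max_i|\alpha_i|$. Assume $k\geqslant R$. For $i\neq *$, let $b=\lfloor k/R\rfloor$ and let $p$ be an integer nearest to $b\alpha_i$. The monomials $\lambda_i^b\lambda_*^{1-p}$ and $\lambda_i^{-b}\lambda_*^{1+p}$ have modulus greater than 1 and exponents in $[-k,k]$. The same monomials in $z$ therefore have modulus at least 1. This gives

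$$\log|z_i|=n\log|\lambda_i|+O(n/k). \tag{3}$$

Consider the finitely many $\gamma=\lambda^{a-a'}$, where $a,a'\in\mathbb{N}^s$ have total degree at most $\delta$. Compute $\eta_0>0$ smaller than all nonzero values of $\big|\log|\gamma|\big|$ and of $\sum_{\sigma\in\mathcal{G}}\max(0,\log|\sigma\gamma|)$. By (3), the right-hand side of (2) is at most $e^{-\eta_0n+O(n/k)}$. It therefore suffices to prove, for $k$ above a computable bound, that

$$|F^*(w,m)|\geqslant e^{-O(n/k)}. \tag{4}$$

If the loop is non-oscillating, then $E=\{a_0\}$ and $F^*=c_{a_0}(m)$, so (4) is clear. From now on we use the other alternative in the definition of tameness.

*The terms of $F^*$ have bounded denominators.* Let $\lambda_i$ be a unit. The product of its conjugates is $\pm1$, so the product of the corresponding $z_j$ is 1. By Lemma 2, both $z_i$ and $z_i^{-1}$ become algebraic integers after multiplication by a fixed integer.

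For $a\in E$, put $\gamma_a=\lambda^{a-a_0}$. Since $|\gamma_a|=1$, we have $\gamma_a^2=\gamma_a/\bar\gamma_a$. As the loop has unit phases, a positive power of $\gamma_a$ is a monomial in the unit eigenvalues. So $\gamma_a$ is a unit. The same relation holds for $z\in G$, so $z^{a-a_0}$ has bounded denominator.

If the loop is simple, the $c_a$ are constants. Otherwise $m=\varphi'_i(x)/z_i$ for a multiple unit eigenvalue $\lambda_i$, and also for each conjugate of $\lambda_i$. Then $m$ is fixed by $\mathcal{G}$, so it is a rational number of bounded denominator.

In both cases there is a positive integer $\Delta'$, independent of $x$, such that $y_a=\Delta'c_a(m)z^{a-a_0}$ is a nonzero element of $\mathcal{O}_L$ for each $a\in E$. Equivariance and (3) give

$$\log|\sigma y_a|=n\log|\sigma\gamma_a|+O(n/k)\qquad(\sigma\in\mathcal{G}). \tag{5}$$

Hence $\|y\|=e^{O(n)}$. Since $\gamma_a$ is a unit, we also get $|\mathrm{Nm}\,y_a|=e^{O(n/k)}$.

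*No subsum vanishes.* Suppose that $y_0+\dots+y_l=0$ is a minimal vanishing subsum, after relabelling. Then $l\geqslant1$. Apply Lemma 1 to $y_1,\dots,y_l$, with $\Sigma=\mathcal{G}$ and $\varepsilon=1/k$. Since $|\sigma y_0|\leqslant l\max_{j\geqslant1}|\sigma y_j|$, we obtain

$$\prod_{\sigma\in\mathcal{G}}\max(|\sigma y_0|,|\sigma y_1|)\leqslant e^{O(n/k)}.$$

By (5), this means that $\sum_\sigma\max(0,\log|\sigma(\gamma_1/\gamma_0)|)=O(1/k)$. But $\gamma_1/\gamma_0$ is a unit and not a root of unity. By Kronecker's theorem the sum is positive, hence at least $\eta_0$. This is impossible for $k$ above a computable bound.

*Conclusion.* Apply Lemma 1 to all the $y_a$, with $\Sigma=\{\mathrm{id},\tau\}$ and $\varepsilon=1/k$. By (5) we have $|y_a|\geqslant e^{-O(n/k)}$, so $|\sum_ay_a|\geqslant e^{-O(n/k)}$. As $|\sum_ay_a|=\Delta'|F^*(w,m)|$, this proves (4). ◀

The next property goes in the other direction, and holds for every loop. It describes points that no certificate set can leave out.

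▶ **Property 3.** Let $(N,P)$ be a certificate modulo $M$. There is a multiple $h\geqslant d$ of $qM\Delta$ such that the following hold for every large multiple $J$ of $h$.

1. If $x_j=\Phi(z_j,h)$ is a shadow contained in $A^hX+M\mathbb{Z}^d$, then $A^Jx_j\in P$ for all large $j$.
2. For every $w\in K$ there are multiples $n_j\to\infty$ of $h$ such that $\omega^{n_j}\to w$ and $\Phi(\lambda^{n_j},h+J)\in P$.

**Proof.** Choose a multiple $h_0\geqslant d$ of $qM\Delta$ with $A^{2h_0}\equiv A^{h_0}$ modulo $M$. The class $Z=A^{h_0}X+M\mathbb{Z}^d$ is stable under $A^{h_0}$, and contains $A^nX$ for all positive multiples $n$ of $h_0$.

On $Z$, the set $P$ is defined by a semialgebraic formula. Apply Property 1 to its polynomials, to get $U$, $m_0$ and a sign vector. The points $A^nX$ with $n$ large, $h_0\mid n$ and $\omega^n\in U$ form a shadow in $P\cap Z$. So this sign vector satisfies the formula.

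Let $h\geqslant m_0$ be a positive multiple of $h_0$. The open sets $\omega^{-i}U$, for $i\in h_0\mathbb{N}$, cover $K$. By compactness, those with $i\leqslant J$ suffice when $J$ is large.

1. Choose $i_j\leqslant J$ in $h_0\mathbb{N}$ with $\omega^{i_j}\mathrm{ph}(z_j)\in U$. The points $A^{i_j}x_j=\Phi(\lambda^{i_j}z_j,h+i_j)$ form a shadow in $Z$. By Property 1 they eventually lie in $P$. By inductiveness, so do the $A^Jx_j$.

2. Choose multiples $n_j>J$ of $h$, tending to infinity, with $\omega^{n_j}\to w$. By Lemma 2, the shadow $\Phi(\lambda^{n_j-J},h)$ lies in $Z$. Apply the first item. ◀

Given a target $Y$, let $\tilde Y=\{x: A^ix\in Y\text{ for some }0\leqslant i<q\}$. It is defined by a Boolean formula in the signs of polynomials $F_1,\dots,F_p$, with the same degree bound as $Y$. Let $Y^*$ be the set of $(w,m)\in K\times\mathbb{R}$ such that:

- $F_j^*(w,m)\neq0$ for every non-null $F_j$;
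- the signs of the $F_j^*(w,m)$ satisfy the formula of $\tilde Y$.

This set is semialgebraic and computable.

▶ **Theorem 1.** Let $\mathcal{O}(A,X,Y)$ be a negative instance whose loop is tame. Let $\delta$ bound the degrees in the definition of $Y$, and let $k$ be given by Property 2. The following are equivalent:

1. there is a certificate;
2. there is a certificate modulo some $M$;
3. the coordinate $m$ is bounded above on $Y^*$;
4. $C_{k,B}\cap\tilde Y\cap\mathbb{Z}^d=\emptyset$ for all large $B$.

The third condition is decidable.

**Proof.** Condition 3 is a sentence of real arithmetic, hence decidable. The implication $1\Rightarrow2$ is clear, and $3\Rightarrow4$ follows from Property 2.

$2\Rightarrow3$. Suppose that 3 fails. The projection of $Y^*$ on $m$ is semialgebraic, so it contains all large reals. In Property 3, choose $J$ and $w$ with $(w,h+J)\in Y^*$. By (2), the points $\Phi(\lambda^{n_j},h+J)$ of $P$ eventually lie in $\tilde Y$. By inductiveness, $P$ contains an integer point of $Y$, a contradiction.

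$4\Rightarrow1$. Take $B$ large, and put

$$P=\{x\notin\tilde Y\ :\ A^ix\in C_{k,B}\text{ for some }0\leqslant i<q\}.$$

This set misses $Y$, and contains $A^NX$ for a large multiple $N$ of $q$. Let $x\in P\cap\mathbb{Z}^d$, with $A^ix\in C_{k,B}$. None of the points $x,A^ix,A^{i+q}x,A^{i+2q}x,\dots$ lies in $\tilde Y$. So the whole orbit of $x$ avoids $Y$, and $Ax\notin\tilde Y$. Moreover $Ax$ satisfies the other condition, with $i-1$ if $i>0$ and with $q-1$ if $i=0$. ◀

▶ **Property 4.** For a negative instance, condition 3 of Theorem 1 holds in each of these cases: the loop is simple; the loop is non-oscillating; $Y$ is given by a Boolean combination of equations.

**Proof.** Suppose that $m$ is unbounded above on $Y^*$. We show that the orbit meets $\tilde Y$, and hence $Y$.

- If the loop is simple, the $F_j^*$ do not depend on $m$. Take $(w,m)\in Y^*$. By (2), $A^nX\in\tilde Y$ for large multiples $n$ of $q$ with $\omega^n$ close to $w$.
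- If it is non-oscillating, then $K=\{1\}$ and the $F_j^*$ are polynomials in $m$. Their eventual signs satisfy the formula of $\tilde Y$. By (2), these are the signs of the $F_j(A^nX)$ for large multiples $n$ of $q$.
- In the last case, the formula only tests which $F_j$ vanish. As $Y^*\neq\emptyset$, it holds when exactly the null ones do. By Property 1, this happens at some point of the orbit. ◀

▶ **Theorem 2.** From a loop with $\det A=\pm1$ and $\delta\in\mathbb{N}$, one can compute a semialgebraic family of sets $P_B$, with one parameter $B$, that has the following property. Let $\mathcal{O}(A,X,Y)$ be a negative instance, with $Y$ defined by polynomials of degree at most $\delta$. Assume that $A$ is diagonalizable, or that $Y$ is given by a Boolean combination of equations. Then $P_B$ is a certificate set for all large $B$.

For an arbitrary negative instance with $\det A=\pm1$, the existence of a certificate is decidable.

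**Proof.** The loop is tame, so Theorem 1 gives the last claim. Put $P_B=\bigcup_{0\leqslant i<q}A^iC_{k,B}$. For large $B$, this set is stable under $A$ and contains a tail of the orbit.

Since $A^{-1}$ is an integer matrix, every integer point of $P_B$ has the form $A^ix$ with $i<q$ and $x\in C_{k,B}\cap\mathbb{Z}^d$. By Property 4 and Theorem 1, $x\notin\tilde Y$ when $B$ is large. Hence $A^ix\notin Y$. ◀

**Remark.** The authors of [3] asked for certificate sets that do not depend on the instance. Here the family depends on the target only through its degree. For large $B$ it is stable under $A$ even over $\mathbb{R}$. Integrality is used only to exclude the target, and the only ineffective quantity is the threshold on $B$.

### 3.3 Characterization of the complete loops

▶ **Theorem 3.** A loop is complete if and only if it is non-oscillating, or is simple and has unit phases. Every other loop has a negative instance with no certificate modulo any $M$.

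Completeness follows from Theorem 1 and Property 4. Two cases remain.

**Case 1: the loop oscillates and is not simple**

Say that $\omega_1$ is not a root of unity, and let $C$ be its Baker constant. Let $\lambda_i$ be a multiple root of $\mu$, and put $m(x)=\varphi'_i(x)/\varphi_i(x)$. Let $Y$ be the set of $x\in V\otimes\mathbb{R}$ such that

$$\varphi_1(x)\varphi_i(x)\neq0,\qquad |m(x)|\geqslant2,\qquad |\mathrm{ph}(\varphi_1(x))-1|<|m(x)|^{-C}.$$

Since $m(A^nX)=n$ and $\mathrm{ph}(\varphi_1(A^nX))=\omega_1^n$, the instance is negative.

Suppose that $(N,P)$ is a certificate modulo $M$. Apply the second item of Property 3 with $w=1$. It gives points of $P$ at which $m(x)=h+J$ is fixed, while $\mathrm{ph}(\varphi_1(x))$ tends to 1. They eventually lie in $Y$, a contradiction.

**Case 2: the loop does not have unit phases**

Say that no positive power of $\lambda_1/\bar\lambda_1$ lies in the group generated by the unit eigenvalues. We show that there are integer points near the orbit whose phase can be prescribed with exponential accuracy.

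▶ **Lemma 3.** There is $\eta>0$, depending only on the loop, with the following property. Let $M'\geqslant1$ be an integer and let $|\zeta|=1$. For all large $n$ there is an equivariant $z_n\in G\cap(1+M'\mathcal{O}_L)^s$ such that

$$\log|z_{n,i}|=2qn\log|\lambda_i|+O(1)\quad\text{for all } i,\qquad \mathrm{ph}(z_{n,1})=\zeta+O(e^{-\eta n}).$$

The implied constants may depend on $M'$.

**Proof.** Let $\Lambda\subseteq L^*$ be the group generated by the eigenvalues. By hypothesis, some homomorphism $\nu:\Lambda\to\mathbb{Z}$ vanishes on the unit eigenvalues and has $\nu(\lambda_1)\neq\nu(\bar\lambda_1)$.

Consider the homomorphism $\alpha\mapsto\sum_p\mathrm{ord}_p(\mathrm{Nm}\,\alpha)$, the sum being over all primes. It is $\mathcal{G}$-invariant, vanishes on units, and is positive on the other eigenvalues. Adding a large multiple of it to $\nu$, we may also assume that $\nu(\lambda_i)\geqslant0$ for all $i$.

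Put $\ell=|\mathcal{G}|$, $\beta(\alpha)=\frac1\ell\log|\mathrm{Nm}\,\alpha|$ and $\bar\nu(\alpha)=\sum_\sigma\nu(\sigma\alpha)$. Both $\beta$ and $\bar\nu$ vanish on the unit eigenvalues, and $\beta$ is positive on the others. So we can fix $\eta>0$ such that $\beta-\eta\bar\nu$ is nonnegative on all eigenvalues.

The $\mathcal{G}$-invariant homomorphisms $\Lambda\to\mathbb{R}$ that are nonnegative on the eigenvalues form a rational polyhedral cone. Hence $\beta-\eta\bar\nu=\sum_j\kappa_j\nu_j$, with reals $\kappa_j>0$ and integer-valued $\nu_j$ in this cone.

Given $n$ and an angle $\theta$, we make three choices.

- We take positive integers $b_j\equiv1$ modulo $M'$ with $\log b_j=\kappa_jn+O(1)$.
- We take a homomorphism $u$ from $\Lambda$ to the units congruent to 1 modulo $M'$ such that, for each fixed $\alpha$ and all $\sigma$,
$$\log|\sigma u(\alpha)|=\tfrac n\ell\big(\log|\sigma\alpha|-\beta(\alpha)\big)+O(1).$$
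By Dirichlet's theorem, the logarithmic vectors of these units form a full lattice in $\{\xi\in\mathbb{R}^{\mathcal{G}}:\sum_\sigma\xi_\sigma=0,\ \xi_{\tau\sigma}=\xi_\sigma\}$. So $u$ can be chosen on a basis of $\Lambda$ modulo torsion.
- We take $y\in1+M'\mathcal{O}_L$ with $y=e^{\eta n+\mathrm{i}\theta}+O(1)$, and $\sigma y=e^{\eta n}+O(1)$ for $\sigma\notin\{\mathrm{id},\tau\}$. This is possible uniformly in $\theta$, because $L$ is not real and $M'\mathcal{O}_L$ is a full lattice in $L\otimes\mathbb{R}$.

Define a homomorphism $g:\Lambda\to L^*$ by

$$g(\alpha)=\prod_jb_j^{\nu_j(\alpha)}\cdot\prod_{\sigma}\sigma\big(u(\sigma^{-1}\alpha)\big)\cdot\prod_\sigma(\sigma y)^{\nu(\sigma^{-1}\alpha)}.$$

Each of the three factors commutes with $\mathcal{G}$ and maps the eigenvalues into $1+M'\mathcal{O}_L$. Up to $O(1)$, the logarithms of the moduli of the first two are $n(\beta-\eta\bar\nu)(\alpha)$ and $n(\log|\alpha|-\beta(\alpha))$. The third equals

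$$e^{\eta n\bar\nu(\alpha)}\,e^{\mathrm{i}\theta(\nu(\alpha)-\nu(\bar\alpha))}\,\big(1+O(e^{-\eta n})\big).$$

So $\log|g(\alpha)|=n\log|\alpha|+O(1)$. Put $z_{n,i}=g(\lambda_i)^{2q}$. The first two factors do not depend on $\theta$, and $\nu(\lambda_1)\neq\nu(\bar\lambda_1)$. We can therefore choose $\theta$ to give $z_{n,1}$ the required phase.

It remains to check that $z_n\in G$. Let $\alpha=\lambda^a$. If $|\alpha|=1$, then $|g(\alpha)|^2=g(\alpha\bar\alpha)=1$. If $\omega^a$ is a root of unity, then $\alpha^q$ is real. So $g(\alpha)^q$ is real, and $z_n^a=g(\alpha)^{2q}>0$. ◀

The number $\omega_1$ is not a root of unity, so by Kronecker's theorem some eigenvalue $\lambda_*$ has modulus greater than 1. Fix an integer $D>2q\log|\lambda_*|/\eta$. Let $Y$ be the set of $x\in V\otimes\mathbb{R}$ such that

$$\varphi_1(x)\neq0,\qquad|\varphi_*(x)|\geqslant R,\qquad|\mathrm{ph}(\varphi_1(x))-1|^D\,|\varphi_*(x)|\leqslant1.$$

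By Baker's bound, only finitely many points of the orbit satisfy the last inequality. We choose the integer $R$ large enough to exclude them, so that the instance is negative.

Suppose that $(N,P)$ is a certificate modulo $M$, and take $h$ and $J$ from Property 3. Apply Lemma 3 with $M'=M\Delta$ and $\zeta=\omega_1^{-h-J}$. By Lemma 2, the shadow $x_n=\Phi(\lambda^hz_n,h)$ lies in $A^hX+M\mathbb{Z}^d$. So $A^Jx_n\in P$ for large $n$.

At these points, $\varphi_1$ has phase $1+O(e^{-\eta n})$, while $|\varphi_*|$ is of order $|\lambda_*|^{2qn}$. By the choice of $D$ they eventually lie in $Y$. This contradiction ends the proof of Theorem 3. ◀

**Auxiliary variables.** An *extension* of $(A,X)$ is a loop with further variables in which the first $d$ variables keep their initial values and updates. Unlike congruences, extensions can restore completeness.

▶ **Corollary 1.** An oscillating loop has a complete extension if and only if it is simple and every $\lambda_i/\bar\lambda_i$ is an algebraic integer.

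**Proof.** The polynomial $\mu$ divides that of any extension, so Theorem 3 gives necessity. Conversely, the inverse of $\lambda_i/\bar\lambda_i$ is its complex conjugate, so these algebraic integers are units. Add the companion matrices of their minimal polynomials as new diagonal blocks, with nonzero initial vectors. The new loop is simple and has unit phases. ◀

**Example.** Let $A$ be the companion matrix of $t^5+t^4-1$, and let $X\neq0$. The loop $(A,X)$ is complete. The loop $(2A,X)$ is not, but becomes complete when run alongside $(A,X)$. The loop $z\mapsto(4+3\mathrm{i})z$ on $\mathbb{Z}[\mathrm{i}]$, started at 1, is the rotation of [3, 6] with its denominator cleared. It has no complete extension.

### 3.4 Existence of a certificate for arbitrary integer matrices

▶ **Theorem 4.** The existence of a certificate is $\Sigma^0_2$-complete. Hardness holds for one fixed loop and a computable sequence of rational hyperplanes, none of which meets the orbit.

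**Proof.** The conditions of Definition 1 are universal statements about integers, so the problem is in $\Sigma^0_2$.

Let $W_e$ be the $e$-th computably enumerable set. Finiteness of $W_e$ is $\Sigma_2^0$-complete. Computably enumerable relations are Diophantine [12], so there is an integer polynomial $Q$ such that, for $e,m\in\mathbb{N}$,

$$\exists y\in\mathbb{Z}^r.\ Q(e,m,y)=0\quad\Longleftrightarrow\quad W_e\text{ has an element}\geqslant m.$$

Choose Gaussian primes $\pi_0,\dots,\pi_r$ whose norms $p_0,\dots,p_r$ are distinct primes congruent to 1 modulo 4. On $\mathbb{Z}^2\times\mathbb{Z}[\mathrm{i}]^{r+1}$, consider the loop

$$(o,m,\zeta_0,\dots,\zeta_r)\mapsto(o,m+o,\pi_0\zeta_0,\dots,\pi_r\zeta_r),\qquad X=(1,0,1,\dots,1).$$

Let $Y_e$ be the zero set of

$$F_e=(\mathrm{Re}\,\zeta_0)^2+Q(e,m,\mathrm{Re}\,\zeta_1,\dots,\mathrm{Re}\,\zeta_r)^2.$$

By unique factorization $\pi_0^n\neq-\bar\pi_0^n$, so every instance is negative. If $W_e\subseteq[0,N)$, then $(N,\{o=1,\ m\geqslant N\})$ is a certificate.

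Suppose now that $W_e$ is infinite and that $(N,P)$ is a certificate. The $|\pi_j|$ are multiplicatively independent, and so are the phases of the $\pi_j$. Hence $\Phi(G\times\{m\})$ consists of all $(1,m,\zeta)$ with $\zeta\in(\mathbb{C}^*)^{r+1}$.

Take $h$ and $J$ from Property 3, with $M=1$. Let $y\in\mathbb{Z}^r$ satisfy $Q(e,h+J,y)=0$, and put $y_0=0$. Since $\mathbb{Z}[\mathrm{i}]/(\pi_j^J)\cong\mathbb{Z}/p_j^J$, the integers $b$ such that $\pi_j^J$ divides $y_j+\mathrm{i}b$ form a residue class modulo $p_j^J$. Choose $b_{n,j}=|\pi_j|^n+O(1)$ in this class, and put $\zeta_{n,j}=(y_j+\mathrm{i}b_{n,j})/\pi_j^J$.

The points $x_n=(1,h,\zeta_n)$ form a shadow of integer points, and $A^Jx_n\in Y_e$. By Property 3, $A^Jx_n\in P$ for large $n$, a contradiction. So a certificate exists exactly when $W_e$ is finite.

Finally we apply the elevation method used in [3]. Let $\Psi(x)$ list the monomials in $x$ up to a degree that bounds all the $F_e$. There is an integer matrix $A'$ with $A'\Psi(x)=\Psi(Ax)$. Moreover $F_e(x)=\langle c_e,\Psi(x)\rangle$ for a computable nonzero integer vector $c_e$. The vector $\Psi(x)$ is integral exactly when $x$ is. Therefore images and preimages under $\Psi$ transfer certificates between $\mathcal{O}(A,X,Y_e)$ and $\mathcal{O}(A',\Psi(X),c_e^\perp)$. ◀

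## 4 Conclusion and future work

The existence theorem of [3] for integer matrices extends from points to all semialgebraic targets exactly for the loops of Theorem 3. These include all diagonalizable reversible loops, and left-eigenvectors still supply the certificate sets. For the reversible Skolem Problem, a suitable invariant always exists and its shape is computable. An effective value for the threshold $B$ of Theorem 2 would decide that problem.

Two questions remain open. We have not characterized the loops that are complete for targets defined by equations, a class that contains the complete loops and the reversible ones. Also, the proof of Theorem 4 does not cover certificates with congruences, and we do not know whether their existence is decidable for negative instances with hyperplane targets.
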